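# Parallelizing Randomized Convex Optimization with Optimal Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much faster a randomized algorithm for an unobservable objective on $\mathbb R^d$ becomes when $c$ independent runs are combined. Suppose it needs time $(\gamma_\epsilon+\rho_\epsilon\ln\frac1\Delta)^\kappa$ for error $\epsilon$ and confidence $1-\Delta$. Iterated Radon points give a speedup of order $c^{\kappa/\log_2(d+2)}$, and centerpoints give $(c/(d+1))^\kappa$. For convex objectives, and under a concavity condition on $\rho$, we show that the optimum is
$$\Big(\frac{c}{d+1}\cdot\frac{\rho_\epsilon}{\rho_{(d+1)\epsilon}}\Big)^{\kappa},$$
which exceeds the centerpoint speedup by a factor of up to $(d+1)^\kappa$. A weighted mean, computable in polylogarithmic parallel time, comes arbitrarily close to this optimum if $\sqrt t\,\rho_t$ is non-increasing, and within a factor of about $2^\kappa$ otherwise. The same mean turns $6(d+1)\ln\frac1\Delta$ runs into a solution whose error is, with probability $1-\Delta$, at most twice the expected error of one run. Centerpoints can lose a factor of order $d$ in this task.

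## 1 Introduction

We are interested in speeding up a randomized algorithm $\mathcal A$ that minimizes a function $f$ which we cannot evaluate. The domain $\mathcal W\subseteq\mathbb R^d$ is convex and $f$ is quasi-convex with minimizer $w^*$. We write $g=f-f(w^*)$ for the error and $D=d+1$. The algorithm is *consistent* if, for all $\epsilon,\Delta>0$, every sufficiently long run returns a solution $w$ with $P(g(w)>\epsilon)<\Delta$. A *one-shot scheme* runs $\mathcal A$ once on each of $c$ processors, independently and with parameters fixed in advance. It then computes a point of $\mathcal W$ from the $c$ solutions alone, possibly using randomness.

Kamp, Boley and Gärtner [14] (see also [15]) combine the solutions by iterated Radon points [5]. For algorithms whose runtime grows like $\ln^\kappa(1/\Delta)$, they obtain a speedup of $\Theta(c^{\kappa/\log_2(d+2)})$. Deeper points do better. A point has *depth* $q$ if every closed halfspace containing it contains at least $q$ solutions, and such a point is bad only if $q$ runs are bad. Centerpoints, which have depth $\lceil c/D\rceil$ [18], therefore give a speedup of $\lceil c/D\rceil^\kappa$; see [2] for a related use in confidence boosting. Following Cherapanamjeri [4], polynomial-time algorithms were recently found for depth $c/(2D)$ [10] and for exact centerpoints [11]. Both are sequential. Dimension-free confidence boosting is known under stronger assumptions, such as strong convexity together with the ability to modify the objective [9].

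Depth only records whether a run is bad, whereas the guarantee of $\mathcal A$ usually says that very bad runs are much rarer than slightly bad ones. In this paper we exploit this for convex $f$, still without evaluating $f$. Our idea is to average the solutions after reducing the weight of those that could dominate the average in some direction.

**Algorithm 1:** *Leverage parallelization*

> **input:** algorithm $\mathcal A$, its parameter $n$, number of processors $c$, accuracy $\eta\in(0,1)$, trimming level $s>0$
> **output:** solution $z\in\mathcal W$
>
> 1. **run** $\mathcal A(n)$ independently on all processors and collect $w_1,\dots,w_c$
> 2. $B\leftarrow(1+\eta)D$ and $k\leftarrow\frac cB\cdot\frac s{1+s}$
> 3. **compute** balanced weights $\lambda_1,\dots,\lambda_c$
> 4. **return** $z=\sum_i\lambda_iw_i\big/\sum_i\lambda_i$

**Definition 1.** *For a nonzero $\omega\in\mathbb R_{\ge0}^c$, the leverage score of $w_i$ is*
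$$\tau_i(\omega)=\sup_\ell\frac{\omega_i\ell(w_i)^2}{\sum_j\omega_j\ell(w_j)^2},$$
*where $\ell$ ranges over the affine functions with a positive denominator. Weights $\lambda\in[0,1)^c$ are balanced if, with $\omega_i=\lambda_i^2/(1-\lambda_i)$,*
$$k\,\tau_i(\omega)\le1-\lambda_i\ \text{ for all }i\qquad\text{and}\qquad\sum_i(1-\lambda_i)\le kB.\tag{1}$$

We denote the scheme of Alg. 1 by $\mathcal L$. After the independent runs (line 1), it fixes a budget $kB<c$ of weight that may be removed (line 2). It removes weight according to leverage (line 3) and averages what remains (line 4).

Such weights are related to Maronna's M-estimators [16], to leverage reduction [6], and to Lewis weights and their generalizations [7, 13]. The closest earlier result is that of Dutta and Dutta [10], who bound the depth of a similar mean. Our additions are a sharp inequality for the *value* of every convex function at $z$, the optimal speedup and confidence that follow from it, and a polylogarithmic-time computation of the weights.

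## 2 Consistency and Runtime

We first bound the error of $\mathcal L$ deterministically, then derive its confidence, and finally analyze its runtime. For $t\ge0$ let
$$J(t)=\max_{R\ge1}\frac{2Rt}{(1+R)(R+t)}=\begin{cases}t/(1+t)&t\le1,\\[2pt] 2t/(1+\sqrt t)^2&t\ge1.\end{cases}$$
The maximum is attained at $R=\max\{1,\sqrt t\}$. The function $J$ is continuous and strictly increasing, and
$$J(t)\le\frac{2t}{2+t}<2,\qquad\qquad\frac{tJ'(t)}{J(t)}=\frac1{1+\sqrt t}\le\frac12\quad\text{for }t\ge1.\tag{2}$$

**Proposition 2.** *Let $\epsilon>0$ and suppose that the output of $\mathcal L$ satisfies $g(z)>\epsilon$. Then $g(w_i)>\epsilon$ for more than $k/2$ indices $i$. If $f$ is convex, then moreover*
$$\sum_{i=1}^cJ\Big(\frac{s\,g(w_i)}{B\epsilon}\Big)>k.\tag{3}$$

*Proof.* We claim that every affine $\ell$ satisfies
$$\sum_iJ(\ell(w_i)_+)\le k\quad\Longrightarrow\quad\ell(z)\le s/B.\tag{4}$$
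Put $\psi_i=1-\lambda_i$, $h_i=\lambda_i\ell(w_i)/\psi_i$ and $R=\max_i|h_i|$. Then $\lambda_i\ell(w_i)=\psi_ih_i$ and $\omega_i\ell(w_i)^2=\psi_ih_i^2$. The first condition in (1) gives $kh_i^2\le\sum_j\psi_jh_j^2$ for every $i$. Comparing first and second moments, as in [10], we obtain
$$\sum_j\psi_j|h_j|\ge kR.$$

Let $R'=\max\{R,1\}$. If $h_i>0$ and $t=\ell(w_i)$, then $\lambda_i=h_i/(h_i+t)$, and therefore
$$\psi_ih_i=\frac{h_it}{h_i+t}\le\frac{R't}{R'+t}\le\frac{1+R'}2J(t).$$
Hence $\Pi=\sum_i\psi_i(h_i)_+$ is at most $(1+R')k/2$. If $R\le1$, then $\sum_i\psi_ih_i\le\Pi\le k$. If $R>1$, then
$$\sum_i\psi_ih_i=2\Pi-\sum_i\psi_i|h_i|\le(1+R)k-kR=k.$$
Since $\sum_i\lambda_i\ge c-kB$, we get $\ell(z)\le k/(c-kB)=s/B$. This proves (4).

Suppose that at most $k/2$ solutions have error above $\epsilon$. By quasi-convexity, $z$ lies outside the convex hull of the others. So some affine $\ell$ is non-positive on these others and has $\ell(z)>s/B$. As $J<2$, this contradicts (4).

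If $f$ is convex, then $g(z)\le\sum_i\pi_ig(w_i)$ for every convex combination $\sum_i\pi_iw_i=z$. Linear programming duality yields an affine $\ell_0$ with $\ell_0(w_i)\le g(w_i)$ for all $i$ and $\ell_0(z)\ge g(z)$. Applying (4) to $\ell=s\ell_0/(B\epsilon)$ gives (3). □

If each run fails with probability at most $\delta$, then $\mathcal L$ fails with probability at most $\binom cq\delta^q$, where $q=\lfloor k/2\rfloor+1$. Thus $\mathcal L$ is consistent whenever $\mathcal A$ is.

For convex $f$, inequality (3) gives high confidence even if only the expected error of $\mathcal A$ is bounded. Let $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ and
$$K_Q(B)=\mathrm{kl}\Big(\frac1B,\frac1{QB}\Big).$$

**Proposition 3.** *Let $f$ be convex and let one run have expected error $\bar g\in(0,\infty)$. For $1<Q\le2$ there is a level $s$, depending only on $Q$ and $B$, such that*
$$P\big(g(z)>Q\bar g\big)\le e^{-cK_Q(B)}\le\exp\Big(-\frac cB\Big(\ln Q-1+\frac1Q\Big)\Big).$$
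*For $Q>2$ the same holds with $2B$ in place of $B$.*

*Proof.* Scale $g$ so that $\bar g=1$, and set
$$x=\frac{(Q-1)B}{B-1},\qquad a=\frac x{QB},\qquad b=\frac{(1+x)\ln(1+x)-x}{x^2},\qquad s=bx.$$
The function $\theta\mapsto1/\ln(1+1/\theta)=\int_0^1\theta^r(1+\theta)^{1-r}dr$ is concave. Its tangent at $1/x$ has the form $u(1+\theta/b)$ with $u>0$. Consequently
$$u\ln(1+y)\ge\frac{by}{1+by}\quad\text{for all }y\ge0,\text{ with equality at }y=x.\tag{5}$$

Let $Q\le2$. We show that $u\ln(1+y)\ge J(by)$ for all $y\ge0$. For $by\le1$ this is (5). For $by\ge1$ it suffices that $\ln(1+y)/J(by)$ is non-decreasing. By (2), this amounts to
$$\int_0^y\ln(1+r)\,dr=(1+y)\ln(1+y)-y\le\sqrt b\,y^{3/2}.$$
The maximum of $\ln(1+r)/\sqrt r$ is $0.804\ldots$, attained near $r=3.92$, so the integral is at most $0.54\,y^{3/2}$. On the other hand, $b=\int_0^1\frac{1-r}{1+rx}dr$ decreases in $x$, and $x\le2$. So $b\ge(3\ln3-2)/4>0.54^2$, as required.

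By (3) and the equality case of (5), the event $g(z)>Q$ implies
$$\sum_i\ln(1+a\,g(w_i))>\frac ku=\frac cB\ln(1+x).$$
Following the approach of Catoni [3], we apply Markov's inequality to $\prod_i(1+a\,g(w_i))$, whose mean is $(1+a)^c$. Since $1+x=Q(1+a)$, the resulting exponent per run is
$$\frac1B\ln Q-\Big(1-\frac1B\Big)\ln(1+a)=K_Q(B).$$
The second bound follows from $\ln(1+a)\le a$.

For $Q>2$, define $x,a,b,s$ with $2B$ in place of $B$. Then (3) and $J(2t)\le2t/(1+t)$ give $\sum_i\frac{ba\,g(w_i)}{1+ba\,g(w_i)}>k/2$. We conclude from (5) and Markov's inequality in the same way. □

For example, with $Q=2$ and $\eta=0.1$, any $c\ge6D\ln(1/\Delta)$ gives confidence $1-\Delta$. Prop. 6 will show that the exponent $K_Q(D)$ cannot be exceeded.

We now turn to the runtime of line 3. We charge unit cost for arithmetic, comparisons, $\exp$, $\ln$ and uniform random numbers. Let $\chi$ be the largest ratio between the volumes of two simplices that have their vertices among the $w_i$ and are full-dimensional in the affine hull of the $w_i$. We assume a known bound $L\ge\max\{1,\ln\chi\}$. For rational solutions, $L$ can be taken polynomial in their total bit length. General position is not needed.

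**Proposition 4.** *Balanced weights exist. A Las Vegas algorithm finds them with an expected number*
$$\mathrm{poly}\big(1/\eta,\ \log(cDL(1+1/s))\big)$$
*of evaluations of all leverage scores and of coordinatewise operations. For fixed $\eta$ and $s$, line 3 therefore takes expected time $d^3\,\mathrm{polylog}(cDL)$ on the $c$ given processors, and $\mathrm{polylog}(cDL)$ on polynomially many processors.*

*Proof.* We use a contraction of the kind known for Lewis weights [7]. To cover an exponential range of weights in few rounds, we smooth the leverage scores and repeatedly halve the smoothing scale, in the manner of cost scaling [1].

For $x\in\mathbb R^c$, write $\tau[x]$ for the leverage scores of the weights $e^{-x_i}$. Their sum is the rank of the vectors $\hat w_i=(w_i,1)$, which is at most $D$. By Def. 1, $\tau_i[x]$ is non-increasing in $x_i$, non-decreasing in the other coordinates, and unchanged when a constant is added to all coordinates. Also, $\ln\tau_i[x]$ is 2-Lipschitz in the maximum norm. These facts imply
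$$\sum_{i\in S}\tau_i[x']\le\sum_{i\in S}\tau_i[x]\qquad\text{for every set }S=\{i:x_i'-x_i\ge a\}.\tag{6}$$
Indeed, we may shift $x'$ so that $a=0$. Lowering coordinates outside $S$ cannot raise a score in $S$. Raising coordinates in $S$ cannot lower a score outside $S$, and the total is constant.

*Step 1: an equation for the weights.* Put $\nu=\eta/10$, $\zeta=\nu/c$, $\Gamma=2L+2\ln(2c/\zeta)$ and $X=(c+1)\Gamma$. Let $\psi(t)\in(0,1)$ solve $(1-\psi)^2/\psi=e^{-t}$. Then $\psi$ is increasing and $1-e^{-t/2}\le\psi(t)\le e^t$. Define the increasing function
$$\beta(t)=e^{-\nu}\psi(t)\,e^{(t-X)_+}/k.$$
We claim that it suffices to find $x$ with
$$|\ln(\tau_i[x]+\zeta)-\ln\beta(x_i)|\le\nu\quad\text{for all }i.\tag{7}$$

One of the intervals $(j\Gamma,(j+1)\Gamma]$ with $0\le j\le c$ contains no $x_i$. Let $Z$ be the set of indices with $x_i$ above this interval. Set $\lambda_i=0$ on $Z$ and $\lambda_i=1-\psi(x_i)$ elsewhere. Since $\psi(\Gamma)\ge e^{-\nu}$, every $i$ satisfies
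$$1-\lambda_i\le e^\nu\psi(x_i)\le e^{3\nu}k(\tau_i[x]+\zeta).$$
The sum is at most $e^{3\nu}k(D+\nu)\le kB$, which is the second condition in (1).

For the first condition, note that $\omega_i=0$ on $Z$ and $\omega_i=e^{-x_i}$ elsewhere. By the Cauchy–Binet formula, $\tau_i[x]=P(i\in I)$, where $I$ is a random basis of the $\hat w_j$ with probability proportional to $\det(I)^2\prod_{j\in I}e^{-x_j}$. Let $\mathcal E$ be the event that $I\setminus Z$ spans all $\hat w_j$ with $j\notin Z$. On $\mathcal E$ the determinant factorizes, so $P(i\in I\mid\mathcal E)=\tau_i(\omega)$ for $i\notin Z$.

In a basis violating $\mathcal E$, some element of $Z$ can be exchanged for one outside $Z$. This multiplies its probability by at least $e^\Gamma/\chi^2$, and each basis arises from at most $c^2$ such exchanges. Hence $\mathcal E$ fails with probability at most $c^2\chi^2e^{-\Gamma}\le\zeta$. For $i\notin Z$ we have $x_i\le X$, and so
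$$k\tau_i(\omega)\le k(\tau_i[x]+\zeta)\le\psi(x_i)=1-\lambda_i.$$
For $i\in Z$ the condition is trivial.

*Step 2: smoothing.* Let $\xi$ have independent standard exponential coordinates. For a scale $\Lambda>0$, put
$$\pi_i^\Lambda(x)=\mathbb E\,\tau_i[x-\Lambda\xi]+\zeta\in[\zeta,2],\qquad G_i(x)=x_i+\Lambda\ln\pi_i^\Lambda(x).$$
The function $G_i$ is non-decreasing in $x_j$ for $j\ne i$. It is also non-decreasing in $x_i$: after the substitution $t=x_i-\Lambda\xi_i$, the quantity $e^{x_i/\Lambda}\mathbb E\,\tau_i[x-\Lambda\xi]$ is the integral over $t\le x_i$ of a non-negative function that does not depend on $x_i$. Moreover, $G$ commutes with adding constants. So $G$ is 1-Lipschitz and $\ln\pi^\Lambda$ is $(2/\Lambda)$-Lipschitz in the maximum norm.

Call $x$ *$(\Lambda,\delta)$-accurate* if $|\ln\pi_i^\Lambda(x)-\ln\beta(x_i)|\le\delta$ for all $i$. For a small $\alpha>0$, fixed in Step 4, let
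$$H=\ln\frac{c^2}{\alpha\zeta},\qquad\mu=\frac{\alpha^2}{H\ln(2c/\zeta)}.$$
Then $P(\max_i\xi_i>H)\le\alpha\zeta/c$.

*Step 3: halving the scale.* Let $x$ be $(2\Lambda,\delta)$-accurate with $\delta\le1$. We construct a $(\Lambda,\delta+5\alpha)$-accurate $x'$. Starting at $x^0=x$, solve
$$(1+\mu)x_i^{t+1}+\Lambda\ln\beta(x_i^{t+1})=G_i(x^t)+\mu x_i$$
for each $i$ by bisection. We allow a total error of $\alpha\mu\Lambda/8$ in this equation, including the error in evaluating $G_i$.

The left side has slope at least $1+\mu$. Thus $d_t=\|x^{t+1}-x^t\|_\infty$ satisfies
$$d_0\le\Lambda(\ln(2/\zeta)+2),\qquad(1+\mu)d_t\le d_{t-1}+\alpha\mu\Lambda/4.$$
After $O(\mu^{-1}\ln(H/\alpha))$ steps we have $d_t\le\alpha\Lambda/2$. For $x'=x^{t+1}$ and $y=(x'-x)/\Lambda$, this gives
$$|\ln\pi_i^\Lambda(x')-\ln\beta(x_i')-\mu y_i|\le\alpha.\tag{8}$$

It remains to show $\mu\|y\|_\infty\le\delta+4\alpha$. Write $\pi=\pi^{2\Lambda}(x)$, $\pi'=\pi^\Lambda(x')$ and $S_a=\{i:y_i\ge a\}$, and let $\pi(S)=\sum_{i\in S}\pi_i$. Take $a\ge a_0=(\delta+3\alpha)/\mu$ with $S_a\ne\emptyset$. By (8) and the monotonicity of $\beta$, we have $\pi_i'\ge e^{2\alpha}\pi_i$ on $S_a$.

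Next, $(x'-\Lambda\xi)-(x-2\Lambda\xi)=\Lambda(y+\xi)$. If $\max_i\xi_i\le H$, the set $\{i:y_i+\xi_i\ge a\}$ lies between $S_a$ and $S_{a-H}$. Applying (6) to this set and taking expectations yields
$$e^{2\alpha}\pi(S_a)\le\pi'(S_a)\le\pi(S_{a-H})+\alpha\zeta\le e^\alpha\pi(S_{a-H}).$$
So, as long as $a\ge a_0$, lowering $a$ by $H$ multiplies $\pi(S_a)$ by at least $e^\alpha$. Since $\zeta\le\pi(S_a)\le2c$, we obtain
$$\max_iy_i\le a_0+H\ln(2c/\zeta)/\alpha=(\delta+4\alpha)/\mu.$$
The bound on $\max_i(-y_i)$ follows in the same way, with $\pi$ and $\pi'$ exchanged, $S_a=\{i:-y_i\ge a\}$, and the intermediate set $\{i:-y_i-\xi_i\ge a-H\}$.

*Step 4: first and last scale.* With $X'=X+|\ln k|+\ln(4/\zeta)$, we have $\beta^{-1}([\zeta,2])\subseteq[-X',X']$. Start at $\Lambda=X'/\alpha$, and choose $x_i\in[-X',X']$ with $|\ln\beta(x_i)-\ln\pi_i^\Lambda(0)|\le\alpha$. By Step 2, this $x$ is $(\Lambda,3\alpha)$-accurate.

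After $M=\lceil\log_2(X'H/\alpha^2)\rceil$ halvings we have $\Lambda\le\alpha/H$. At this scale, $\pi_i^\Lambda(x)$ is within a factor $e^{2\alpha}$ of $\tau_i[x]+\zeta$. The total error in (7) is thus at most $5\alpha(M+1)$. Since $M=O(\ln(X'/\alpha))$, this is at most $\nu$ for $\alpha=\nu/(C\ln(X'/\nu))$ with a large absolute constant $C$.

*Step 5: evaluating $\pi^\Lambda$.* Relative error $\alpha\mu/32$ suffices. Let $F_i(\xi)$ be the expectation of $\tau_i[x-\Lambda\xi]$ over $\xi_i$ alone. This function is non-increasing, and shift invariance gives $F_i(\xi+t\mathbf 1)\ge e^{-t}F_i(\xi)$ for $t\ge0$. The vector $\xi+(\ln r)\mathbf 1$ stochastically dominates the coordinatewise maximum of $r$ independent copies of $\xi$. Hence, for every integer $r\ge1$,
$$P(F_i>2r\,\mathbb EF_i)\le P(F_i>2\,\mathbb EF_i)^r\le2^{-r}.$$
It follows that $\mathbb EF_i^2\le48(\mathbb EF_i)^2$.

Let $H'=\ln(64/(\alpha\mu\zeta))$ and draw $U$ uniformly from $[0,H']$. Let $V_i$ be $H'e^{-U}$ times the value of $\tau_i[x-\Lambda\xi]$ with $\xi_i$ replaced by $U$. Then $|\mathbb EV_i-\mathbb EF_i|\le e^{-H'}$. Also $0\le V_i\le H'F_i$, because the score is non-decreasing in $\xi_i$.

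One evaluation of $\tau[x-\Lambda\xi]$ provides all $V_i$, since rescaling the $i$-th weight rescales the odds $\tau_i/(1-\tau_i)$ by the same factor. A median of means of $O((H'/\alpha\mu)^2\ln(1/\varphi))$ samples therefore estimates $\pi_i^\Lambda(x)$ to the required accuracy, except with probability $\varphi$. We choose $\varphi$ so that all estimates succeed together with probability at least $1/2$. At the end we check (1) and restart if it fails.

Finally, one evaluation of the leverage scores amounts to forming and inverting a Gram matrix of order at most $D$, after a maximal independent set of coordinates has been selected. It takes time $O(d^3+d^2\log c)$ on $c$ processors, and polylogarithmic time on polynomially many [8, 17]. □

For convex $f$, error $\epsilon$ with confidence $1-\Delta$ thus costs the time of one run with expected error $\epsilon/2$, plus a term polylogarithmic in $d$, $L$ and $\ln(1/\Delta)$. The number of processors is polynomial in $d$ and $\ln(1/\Delta)$.

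## 3 Speedup for Polynomial-Time Algorithms

In this section we use the runtime model of [14]. A run with budget $m$ takes time $m^\kappa$, where $\kappa\ge1$, and satisfies
$$P(g(w)>t)\le e^{-(m-\gamma_t)/\rho_t}\qquad\text{for all }t>0.\tag{9}$$
Here $\gamma_t\ge0$, and $\rho_t>0$ is continuous and non-increasing in $t$. An $(\epsilon,\Delta)$-guarantee then takes sequential time $T_{\mathcal A}(\Delta)=(\gamma_\epsilon+\rho_\epsilon\ln\frac1\Delta)^\kappa$.

If a scheme provides the same guarantee in expected time $T(\Delta)$ for all $f$ and $\mathcal A$ under consideration, its *asymptotic speedup* is
$$\sigma=\liminf_{\Delta\to0}T_{\mathcal A}(\Delta)/T(\Delta).$$
We assume that solutions are written in binary, so that $L$ is polynomial in $m$ for fixed $c$ and $d$. By Prop. 4, the cost of line 3 then does not affect $\sigma$.

For quasi-convex $f$, the bound $\binom cq\delta^q$ with $s=1/\eta$ gives $\sigma\ge(c/(2(1+\eta)^2D))^\kappa$. For convex $f$ we split $\rho_t$ into a constant part $u$ and a part that decays with $t$. A constant part appears when an error bound needs a burn-in proportional to $\ln(1/\Delta)$, as in least squares with random design [12]. The next result shows that only this part is multiplied by the dimension.

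**Proposition 5.** *Let $f$ be convex and let $\rho_t\le u+v\epsilon/t$ for all $t>0$, where $u,v>0$.*

*(a) With $s=2Bu/v$, the scheme $\mathcal L$ has $\sigma\ge\big(c\rho_\epsilon/(2Bu+v)\big)^\kappa$.*

*(b) If $\sqrt t\,\rho_t$ is non-increasing, then $s=Bu/v$ gives $\sigma\ge\big(c\rho_\epsilon/(Bu+v)\big)^\kappa$.*

*(c) If the cost of combining the solutions is disregarded, some one-shot scheme has $\sigma\ge\big(c\rho_\epsilon/(Du+v)\big)^\kappa$.*

*Proof.* Let $\phi$ be bounded, continuous and strictly increasing, with $\phi(0)=0$ and $\phi(t)\le1/\rho_t$. We first show that if failure implies $\sum_i\phi(g(w_i))>E$, then $\sigma\ge(E\rho_\epsilon)^\kappa$.

Fix $\theta\in(0,E/c)$. Only finitely many $t>0$ have $\phi(t)\in\theta\mathbb N$, and we let $\gamma'$ bound their values $\gamma_t$. For $m\ge\gamma'$ and integers $j\ge1$, (9) gives
$$P\big(\phi(g(w_i))>j\theta\big)\le e^{-(m-\gamma')j\theta}.$$
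Failure implies that there are integers $j_i\ge0$ with $\sum_ij_i\theta>E-c\theta$, such that $\phi(g(w_i))>j_i\theta$ whenever $j_i\ge1$. The number of possible vectors $(j_i)$ is finite and independent of $m$. By independence, failure has probability $O(e^{-m(E-c\theta)})$. Letting $\theta\to0$ proves the claim.

(a) Put $y=st/(B\epsilon)$ and $\phi(t)=J(y)/(2u)$. By (2),
$$\rho_t\le u(1+2/y)\le2u/J(y).$$
By (3), we may take $E=k/(2u)=c/(2Bu+v)$.

(b) With $y=st/(B\epsilon)$ we now have $\rho_t\le u(1+1/y)$, so $\rho_tJ(y)\le u$ for $y\le1$. For $y\ge1$, both $\sqrt y\,\rho_t$ and $J(y)/\sqrt y$ are non-increasing, so the inequality persists. We take $\phi(t)=J(y)/u$ and $E=k/u=c/(Bu+v)$.

(c) We adapt the proof of the centerpoint theorem [18]. Let $s=Du/v$ and $k=\frac cD\cdot\frac s{1+s}$. Consider all affine $\ell$ with $\sum_i\frac{\ell(w_i)_+}{1+\ell(w_i)_+}\le k$. Given $D$ of them, put
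$$\lambda_i=\frac1{1+\max_j\ell_j(w_i)_+}.$$
Then $\sum_i\lambda_i\ge c-kD$, and $\sum_i\lambda_i\ell_j(w_i)\le k$ for each $j$. The corresponding mean thus satisfies $\ell_j\le s/D$ for all $j$.

By Helly's theorem and compactness, one point $z$ in the convex hull of the $w_i$ satisfies $\ell(z)\le s/D$ for all such $\ell$. As in Prop. 2, this point obeys (3) with $D$ in place of $B$ and $t/(1+t)$ in place of $J(t)$. We take $\phi(t)=t/(ut+v\epsilon)$ and $E=c/(Du+v)$. □

Parts (a) and (c) also hold if $\rho_t\le u+v(\epsilon/t)^p$ with $p>1$. To see this, let $\epsilon_0=(1-1/p)\epsilon$ and apply them to the convex function $(g-\epsilon_0)_+$ with tolerance $\epsilon/p$. Bernoulli's inequality gives $\rho_{t+\epsilon_0}\le u+v(\epsilon/p)/t$, as needed. In particular, if $\rho_t=u+v(\epsilon/t)^p$ with $p\ge1$ and $v\ge Du$, then $\mathcal L$ has speedup $\Omega(c^\kappa)$, with a constant independent of $d$.

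We now determine the limits of all one-shot schemes.

**Proposition 6.** *Let $\mathcal W$ be a $d$-simplex. The following holds for every one-shot scheme, even if $f$ is known to be affine.*

*(a) If the scheme works for all algorithms satisfying (9), then $\sigma\le\big(\lceil c/D\rceil\,\rho_\epsilon/\rho_{D\epsilon}\big)^\kappa$.*

*(b) If $D$ divides $c$ and $Q>1$, then the supremum of $P(g(z)>Q\bar g)$ over all $f$ and $\mathcal A$ is at least $D^{-1}(c+1)^{-D}e^{-cK_Q(D)}$.*

*Proof.* Let $e_1,\dots,e_D$ be the vertices and $w^{(1)},\dots,w^{(D)}$ the barycentric coordinates. In instance $j$, the objective is a positive multiple of $w^{(j)}$. The algorithm returns $e_j$ with probability $\delta\le1/D$, and otherwise a uniformly chosen other vertex. Every output $z$ has $z^{(j)}\ge1/D$ for some $j$.

(a) Fix $\epsilon'>\epsilon$. Take $f=D\epsilon'w^{(j)}$, and let $\delta=e^{-m/\rho_{D\epsilon'}}/D$ at budget $m$. Then (9) holds. Fix a sequence of $c$ vertices in which each occurs at most $q=\lceil c/D\rceil$ times. If all budgets are at most $m$, this sequence has probability at least $D^{-c}e^{-mq/\rho_{D\epsilon'}}$ in every instance.

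In some instance, the scheme fails on this sequence with probability at least $1/D$. Confidence $1-\Delta$ therefore requires $m\ge(\rho_{D\epsilon'}/q)\ln(1/\Delta)-O(1)$. Letting $\epsilon'\to\epsilon$ gives the bound.

(b) Take $f=w^{(j)}$ and $0<\delta<1/(QD)$, so that $\bar g=\delta$. There are at least $D^c/(c+1)^D$ sequences in which every vertex occurs exactly $c/D$ times. In every instance, each of them has probability $D^{-c}e^{-c\,\mathrm{kl}(1/D,\delta)}$. Every output has error above $Q\bar g$ in at least one instance. Average over the $D$ instances and let $\delta\to1/(QD)$. □

Together, the two propositions give the optimal speedup.

**Corollary 7.** *Let $\theta\mapsto\rho_{1/\theta}$ be concave, as is the case for $\rho_t=u+vt^{-p}$ with $u,v\ge0$ and $0\le p\le1$. Let $D$ divide $c$. For convex objectives, the supremum of the asymptotic speedups of one-shot schemes, disregarding the cost of combining, is*
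$$\sigma^*=\Big(\frac cD\cdot\frac{\rho_\epsilon}{\rho_{D\epsilon}}\Big)^\kappa.$$
*Including that cost, $\mathcal L$ achieves $\sigma^*/(2+3\eta)^\kappa$. It achieves $\sigma^*/(1+2\eta)^\kappa$ if $\sqrt t\,\rho_t$ is non-increasing.*

*Proof.* A supporting line of the positive concave function $\rho_{1/\theta}$ at $\theta=1/(D\epsilon)$ gives $u,v\ge0$ with $\rho_t\le u+v\epsilon/t$ and $Du+v=D\rho_{D\epsilon}$. If $u$ or $v$ is zero, increase it by an arbitrarily small amount. The claims follow from Prop. 5 and Prop. 6(a). □

Neither centerpoints nor plain averaging reach these bounds in general. All three examples below use instance 1 from the proof of Prop. 6, with $\epsilon'$ slightly above $\epsilon$.

- **Centerpoints.** Let $c=qD$. If $e_1$ occurs $q+d$ times and every other vertex $q-1$ times, then $e_1$ is the only centerpoint. Taking $f=\epsilon'w^{(1)}$ and $\delta=e^{-m/\rho_{\epsilon'}}/D$ shows that every scheme returning a centerpoint has $\sigma\le(c/D+d)^\kappa$.
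- **Averaging.** With $f=c\epsilon'w^{(1)}$ and $\delta=e^{-m/\rho_{c\epsilon'}}/D$, a single occurrence of $e_1$ spoils the average. So averaging has $\sigma\le(\rho_\epsilon/\rho_{c\epsilon})^\kappa$.
- **Expected error.** Let $D\ge3$, $f=w^{(1)}$ and $\delta=2/D$. As $c\to\infty$, the only centerpoint is $e_1$ with probability tending to one. Its error is $D\bar g/2$, against $2\bar g$ in Prop. 3.

For instance, if $\rho_t=t^{-1/2}$ and $c\gg d^2$, then averaging gives at most $c^{\kappa/2}$ and centerpoints give about $(c/D)^\kappa$. The scheme $\mathcal L$ comes arbitrarily close to the optimum $(c/\sqrt D)^\kappa$.

## 4 Conclusion

For convex objectives, a one-shot scheme can use how bad its runs are likely to be without observing their quality. This improves the speedup of centerpoints by a factor of up to $(d+1)^\kappa$, and we have shown the resulting bound to be optimal under the concavity condition of Cor. 7. It also converts an expected error bound into a high-confidence one, with an exponent arbitrarily close to optimal for $Q\le2$.

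Convexity is needed for this gain. For merely quasi-convex objectives, the proof of Prop. 6(a) with $f=\epsilon'\min\{Dw^{(j)},1\}$ and $\delta=e^{-m/\rho_{\epsilon'}}/D$ shows that $\lceil c/D\rceil^\kappa$ cannot be beaten. In that case, and for general concave $\rho_{1/\theta}$, our guarantee for the polylogarithmic-time scheme remains a factor of about $2^\kappa$ below the optimum. Closing this gap is left for future work.
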